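# The Price of Borrowable Fractional Ownership for On-line Pointer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers based on ownership types reject programs that use references too freely, and such programs have to be rewritten. We determine the worst-case cost of this rewriting in running time. We treat the rules of borrowable fractional ownership as a run-time discipline for array-free pointer programs: reads must be permitted, a reference carries boundedly many permissions, and permissions stored in a cell are rearranged only by its full owner. If lifetimes may end in any order compatible with the loans, every program with at most $\Delta$ references per cell has a disciplined equivalent that is slower by a factor $O(\log\Delta)$. This is optimal. A linear-time on-line problem on opaque data needs $\Omega(N\log\Delta)$ steps under the discipline on inputs of length $N\ge\Delta^3$, hence $\Omega(N\log N)$ in the worst case. If lifetimes are kept on a stack, as in the original type system, and integers have $O(\log N)$ bits, then even constant $\Delta$ and Boolean data force $\Omega(N\log N/(\log\log N)^2)$ steps. The lower bounds apply to every type system that enforces the discipline.

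**Keywords:** Ownership types · Borrowing · Imperative programs · Lower bounds

## 1 Introduction

Ownership lets a verifier conclude that a value seen through one reference has not been overwritten through another. With fractional ownership [2], readers divide a cell among themselves, and a writer must collect all the parts. With borrowing [13], a reference gives up its rights for a lifetime and regains them when the lifetime ends. ConSORT [21] and RustHorn [16] built automated verifiers on these two mechanisms. Nakayama, Matsushita, Sakayori, Sato and Kobayashi [17] united them in *borrowable fractional ownership types*, where a fraction can be lent and the right to get it back can itself be divided and passed around.

Their purpose was to enlarge the class of programs that ownership-based verification accepts, and they proposed nested references as the next step. How far can such extensions go? Computability is no obstacle, because any program can be rewritten to keep its heap in a search tree. That rewriting, however, costs a logarithmic factor. The question is whether sufficiently expressive types for fractions and borrows could accept some *equally efficient* version of every program.

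Figure 1 shows the difficulty. The program maintains named nodes with links and payloads, and it runs in linear time. Each link that `walk` follows must carry a right to read its target. Each call of `set` must first withdraw that right from all links into the node. One might hope to automate the withdrawal by lending fractions for well-chosen lifetimes, or to avoid it with a different data structure.

```
link(i, f, j) { lookup(i).link[f] := lookup(j) }
set(i, v)     { lookup(i).payload := v }
walk(i, w)    { p := lookup(i);
                for f in w { p := p.link[f]; output p.link[0].payload } }
```
**Fig. 1.** A linear-time program for the problem Walk

We determine how much these approaches can achieve. To cover many type systems at once, we discard the static restrictions and keep the ownership accounting. Fractions and lifetimes may be chosen by an arbitrary function of the execution so far, at no cost. We retain four restrictions:

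- Reads must be permitted.
- A reference carries boundedly many permissions.
- Permissions inside a cell are rearranged only by its full owner.
- There are no arrays.

The answer depends on the *aliasing degree* $\Delta$, the largest number of references to one cell, and on the order in which lifetimes may end. Our contributions are the following.

1. **A translation** of arbitrary pointer programs into ownership-respecting ones with overhead $O(\log\Delta)$, when lifetimes need not form a stack (Theorem 1). Doubly linked lists and bounded-degree graphs then have constant overhead.
2. **A matching lower bound** of $\Omega(\log\Delta)$ on the overhead of every ownership-respecting on-line program for Walk with opaque payloads, for every order of lifetimes (Theorem 2).
3. **A lower bound for stack-ordered lifetimes**, which are those of [17]. With integers of $O(\log N)$ bits, the overhead is $\Omega(\log N/(\log\log N)^2)$ even for constant $\Delta$ and one-bit payloads (Theorem 3).

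Thus no type system enforcing the discipline removes the logarithmic factor in general. For bounded aliasing, the obstacle is the order of lifetimes, and finer fractions cannot overcome it.

Section 2 defines the language and Section 3 the discipline. Section 4 presents the translation and Section 5 the lower bounds. Sections 6 and 7 discuss related work and open questions. The proofs are in the appendices.

## 2 Source Language

We use an untyped register language with nested references. Recursive data, call frames and closures can all be stored in its cells.

### 2.1 Syntax

A program is a finite list of instructions over finitely many registers $x,y,z,\dots$:

$$
\begin{aligned}
I ::={}& x:=n \mid x:=y\ \mathit{op}\ z \mid x:=y \mid x:=\mathbf{mkref}(y_1,\dots,y_a) \mid x:=y.f \mid y.f:=x\\
\mid{}& \mathbf{if}\ x=y\ \mathbf{goto}\ l \mid x:=\mathbf{input} \mid \mathbf{output}\ x \mid \mathbf{newlft} \mid \mathbf{endlft}\ i \mid \mathbf{halt}
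\end{aligned}
$$

Here $n,a,f,l,i$ are constants, and $\mathit{op}$ is any function on integers.

### 2.2 Operational Semantics

A value is an integer, an address or an *atom*. Atoms come only from the input and model data of an abstract type, as in [19]. Atoms and addresses can be copied and compared, but not computed from integers.

Every instruction takes one step and has its usual meaning. The instructions $\mathbf{newlft}$ and $\mathbf{endlft}$ do not affect values. Steps are numbered from 1, and *time* $t$ is the moment just after step $t$.

A *slot* is a register or a field of a cell. A load $x:=y.f$ or a store $y.f:=x$ *accesses*, through $y$, the cell that $y$ points to. The *aliasing degree* of a run is the largest number of slots that point to one cell at one time. Constants hidden in asymptotic notation may depend on the program, and logarithms are binary.

### 2.3 The Problem Walk

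Let $g$ be an absolute constant, fixed in Appendix D. Nodes are named by bit strings. Each has a payload, initially 0, and links $0,\dots,g$, which initially point to the node itself. An input is a sequence of the commands of Fig. 1, written in a self-delimiting form over a finite alphabet together with atoms.

In *symbolic* Walk the payloads supplied by `set` are atoms. In *Boolean* Walk they are bits. A solution must be *on-line*: it prints the answer to a command after reading the command's first symbol and before reading beyond the command. The *in-degree* of an input is the largest number of links from other nodes that ever point to one node simultaneously.

With a trie for `lookup`, Fig. 1 takes $O(N)$ steps on an input of length $N$. Its aliasing degree is at most the in-degree plus a constant.

## 3 Ownership Discipline

This section restates the ownership accounting of [17] as a condition on runs and extends it to references stored in cells.

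### 3.1 Syntax of Permissions

There are infinitely many lifetimes. Each is *live* until it ends, and it ends at most once. The lifetime $\top$ never ends. A *permission* for a cell has one of two forms, where $0<r\le1$:

- A *share* $\langle\alpha,r\rangle$ is ownership of amount $r$ until $\alpha$ ends.
- A *claim* $\langle\alpha,\beta,r\rangle$ is the right to receive $\langle\alpha,r\rangle$ when $\beta$ ends.

Permissions for the same cell may be exchanged in either direction by the following rules.

$$
\langle\alpha,r+s\rangle\rightleftharpoons\langle\alpha,r\rangle,\langle\alpha,s\rangle
\qquad
\langle\alpha,\beta,r+s\rangle\rightleftharpoons\langle\alpha,\beta,r\rangle,\langle\alpha,\beta,s\rangle
\tag{Share}
$$

$$
\langle\alpha,r\rangle\rightleftharpoons\langle\alpha,\beta,r\rangle,\langle\beta,r\rangle
\qquad(\beta\text{ live},\ \beta\ne\alpha)
\tag{Borrow}
$$

A slot may also carry a *view*, which is a duplicable right to read. Views model shared borrows, including those obtained by reading an inner reference through a partly owned cell. A slot is *readable* if it has a share or a view.

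### 3.2 Ownership Rules

Fix a constant $b$. An *annotation* of a run gives each slot that points to a cell at most $b$ permissions for that cell, and possibly a view. It also says when lifetimes end.

An allocation or a store *opens* the cell concerned. The annotation may also declare that a load opens the cell it accesses. The *active* slots of a step are the registers and the fields of the cell it opens, if any. We require five rules.

- **(O-Read)** A register through which a cell is accessed is readable.
- **(O-Write)** A register through which an existing cell is opened holds shares of total amount 1.
- **(O-Transfer)** A step *consumes* all permissions in its active slots, adds $\langle\top,1\rangle$ for the new cell if it allocates one, and applies any number of exchanges. It *produces* the resulting permissions. At most $b$ of them are discarded, and the others are placed in active slots. Inactive slots keep their permissions.
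- **(O-View)** After a step, an active slot may have a view of $c$ only if $c$ is new or, before the step, an active slot or the loaded field pointed to $c$ and was readable. Inactive slots gain no views. Opening $c$ erases their views of $c$.
- **(O-End)** Between steps, any number of lifetimes may end, one after another. A lifetime $\beta$ may end only if no claim $\langle\beta,\gamma,r\rangle$ exists. Then every share $\langle\beta,r\rangle$ vanishes, and every claim $\langle\alpha,\beta,r\rangle$ *matures* into $\langle\alpha,r\rangle$.

Discarded permissions continue to exist for the purposes of (O-End), but they are never consumed.

**Definition 1.** A program *respects ownership* if, for some constant $b$, its runs have annotations that obey these rules, and the annotation up to any time depends only on the input read by then.

The lifetimes are *stack-ordered* if they are moreover managed as follows. Every lifetime used, other than $\top$, is created by $\mathbf{newlft}$, which pushes it on a stack. The instruction $\mathbf{endlft}\ i$ ends and removes the $i$-th entry from the top. Lifetimes end in no other way.

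Since $i$ is a constant of the program, a bounded number of lifetimes at the top of the stack may still end in any order.

*Remark 1 (Relation to the typing rules).* The type $\mathbf{int}\ \mathbf{ref}^{\alpha,r}_{\beta,s}$ of [17] corresponds to the permissions $\langle\alpha,r\rangle$ and $\langle\alpha,\beta,s\rangle$. Our exchanges correspond to its rules A-Share and A-Borrow. The rule (O-Transfer) allows the transfers of T-Let and T-Alias without alias annotations. T-EndLft ends only a minimal lifetime, which implies the condition in (O-End). T-NewLft puts each new lifetime below all others, which gives the stack order.

Nakayama et al. allow reads with ownership zero, while noting that one may forbid them. We forbid them. Their translation replaces such a read by an arbitrary value, so nothing can be verified about its result.

*Remark 2 (Scope).* Some restriction on stored permissions is necessary. If anyone who could read a cell could take the permissions in it, Fig. 1 could keep each node behind an immutable box, and ownership would restrict nothing. Mutable arrays with computed indices would also solve Walk in linear time.

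Systems that assign ownership to whole access paths [20, 21], including the nested types sketched in [17], can permit an inner write through a partly owned container. Our results do not cover that feature.

### 3.3 Preservation of Ownership

The ownership invariant of [17] holds without any order on lifetimes.

**Lemma 1 (Exclusivity).** *The shares for each cell, including discarded ones, always have total amount 1. A step that opens $c$ consumes all existing shares for $c$, and immediately afterwards no inactive slot pointing to $c$ is readable.*

The proof is in Appendix A.

## 4 Translation

We translate an arbitrary program in two stages. The first makes the aliasing degree constant, and the second implements each shared cell by borrowing. In both stages, values carry a tag that says whether they are addresses.

### 4.1 Reducing the Aliasing Degree

Give each cell a binary tree of auxiliary cells, called *tickets*. Each ticket points to its parent, and the root points to the original cell. A slot that would point to the original cell instead holds a ticket of its own, and it reaches the cell by following parents.

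Free tickets are kept in a queue attached to the cell, which initially contains the root. A new reference takes the first ticket in the queue. When a ticket is taken for the first time, two children are created and appended at the back. An overwritten reference returns its ticket to the front.

### 4.2 Implementing Shared Cells

Now let a constant $D$ bound the number of references to a cell, including temporary copies. We represent a cell by a sequence of *generations*.

A generation has a content cell $K$, mailboxes $M_1,\dots,M_D$, and fresh lifetimes $\beta_1,\dots,\beta_D,\gamma_1,\dots,\gamma_D$. Put $\beta_0=\top$. Using (Borrow), we divide the initial shares as follows:

$$
\begin{aligned}
K:&\quad\langle\beta_0,\beta_1,1\rangle,\ \langle\beta_1,\beta_2,1\rangle,\ \dots,\ \langle\beta_{D-1},\beta_D,1\rangle,\ \langle\beta_D,1\rangle\\
M_i:&\quad\langle\top,\gamma_i,1\rangle,\ \langle\gamma_i,1\rangle.
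\end{aligned}
$$

The cell $K$ stores the simulated fields, the set of numbers in $\{1,\dots,D\}$ that are in use, and a pointer to each $M_i$ carrying the share $\langle\gamma_i,1\rangle$. Once $K$ is initialized, the share $\langle\beta_D,1\rangle$ is discarded. The mailboxes start empty.

*Handle* $i$ of the generation is a uniquely owned cell with three components:

- the number $i$;
- a pointer to $K$ carrying the claim $\langle\beta_{i-1},\beta_i,1\rangle$;
- a pointer to $M_i$ carrying the claim $\langle\top,\gamma_i,1\rangle$.

Each simulated reference is a handle with its own number. It reaches the contents by the *visit* procedure of Fig. 2.

> 1. End $\gamma_i$ and open $M_i$. If it contains a handle, replace the present handle by that one and start again.
> 2. Otherwise end $\beta_D,\beta_{D-1},\dots,\beta_i$ in this order, and open $K$.
> 3. Take the contents, read or change them, and move them into a new generation. Keep the new handle $i$. For every other number $j$ in use, put the new handle $j$ into the old mailbox $M_j$.

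**Fig. 2.** A visit with handle $i$

The chain of claims on $K$ gives full ownership to whichever handle comes first. The mailboxes tell the other handles that they came too late and where to continue.

To *copy* a reference, a visit keeps an additional new handle with a free number and marks that number as in use. To *release* a reference, it discards its own new handle and frees its number.

### 4.3 Correctness and Cost

**Theorem 1 (Translation).** *For every program $P$ there is a program $P'$ that respects ownership and performs the same sequence of inputs and outputs. If $P$ halts in $T$ steps with aliasing degree at most $\Delta$, where $\Delta\ge2$, then $P'$ halts in $O(T\log\Delta)$ steps.*

The proof is in Appendix B. The construction needs no views and no fraction other than 1. It does need lenders that can be stored in cells, and its lifetimes are not stack-ordered. The theorem concerns the run-time discipline; we do not give a static type system that accepts $P'$.

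## 5 Lower Bounds

The following bounds hold for every algorithm that solves Walk under the discipline, whatever its data structures.

### 5.1 Arbitrary Lifetimes

**Theorem 2 (Optimality).** *Let $P$ respect ownership and solve symbolic Walk. There is $\varepsilon>0$ such that, for all sufficiently large $\Delta$ and all $N\ge\Delta^3$, $P$ takes at least $\varepsilon N\log\Delta$ steps on some input of length at most $N$ and in-degree at most $\Delta$.*

Theorem 1, applied to Fig. 1, matches this bound. Taking $\Delta=\lfloor N^{1/3}\rfloor$ gives $\Omega(N\log N)$.

We outline the proof, which is in Appendix C. We record a run in a graph of bounded out-degree that only grows. The main lemma says that every atom the program retrieves is reachable in this graph, along a path whose length can be charged to the run.

The difficult case arises when the program ends a lifetime and reads through a lender it has not touched for a long time. We use the conservation of fractions to find a path from that lender to the latest write. A counting argument then shows that the graph cannot keep short paths ready for most queries.

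### 5.2 Stack-Ordered Lifetimes

**Theorem 3 (Cost of the stack order).** *Let $P$ respect ownership with stack-ordered lifetimes and solve Boolean Walk. Suppose that it uses only integers of $O(\log N)$ bits on inputs of length $N$. Then its worst-case time on inputs of length at most $N$ and in-degree at most $g$ is $\Omega(N\log N/(\log\log N)^2)$.*

Without the stack order, Theorem 1 handles these inputs in $O(N)$ steps. With it, $O(N\log N)$ steps suffice: keep the nodes in a persistent trie indexed by serial numbers. No cell is then opened after its allocation, so all views stay valid.

The proof is in Appendix D. It shows that a small sample of the recently changed cells suffices to replay many queries and to detect every replay that would use an outdated value. If queries were fast, such a sample would reveal more about the recent updates than its size allows.

## 6 Related Work

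Our permissions and exchanges come from Nakayama et al. [17]. The weight used in our proofs extends their borrow-consistency invariant from one lifetime to a set of lifetimes. Chen, Long and Xie [4] give a calculus with first-class lenders and nested references, in which contents are reached by swapping or through restricted views. Our treatment of stored permissions is similar. RustBelt [13] and Pure Borrow [15] give other flexible accounts of lifetimes, and Fujiwara et al. [9] extend fractional ownership to nested arrays. These works design and justify particular systems, whereas we bound the running time attainable under a discipline.

The closest complexity result is Pippenger's [19]. He proved that forbidding mutation costs a logarithmic factor for symbolic on-line computation, and we adopt that setting in Theorem 2. His lower bound does not extend to our discipline. His problem repeatedly applies a fixed permutation, which needs only two lists threaded through the same cells, so Theorem 1 handles it with constant overhead. Bird, Jones and de Moor [1] showed that lazy evaluation also avoids his bound. The cost of moving from C to safe Rust has been measured experimentally [22], but we know of no published asymptotic lower bound for fractional ownership with borrowing.

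We use several established techniques. Counting close pairs follows Chazelle's pointer-machine lower bounds [3]. The history graph and the forwarding between generations are related to persistent data structures [6]. Sending the next handle through a one-shot mailbox resembles the encoding of sessions by linear channels [5]. Theorem 3 combines the chronogram method [8] with cell sampling [18], following Larsen [14]. The new ingredients are Lemmas 4 and 5, which make these lower-bound methods applicable to programs that mutate under ownership, and the use of claims in Section 4.2.

Other approaches lie outside our discipline. GhostCell [23] lets one token govern many cells. Heap encodings such as those of SeaHorn [10], JayHorn [12], and Esen, Rümmer and Weber [7] do not require ownership. Our results give an asymptotic reason to keep such methods alongside ownership types.

## 7 Conclusion and Future Work

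Under the discipline of Section 3, the worst-case price of ownership for symbolic on-line computation is $\Theta(\log\Delta)$. With stack-ordered lifetimes and logarithmic-size integers, a nearly logarithmic price remains even for constant aliasing degree.

Three questions remain. Is there a decidable type system that accepts the translation of Section 4? Do the lower bounds extend to ownership assigned to access paths? Can the factor $(\log\log N)^2$ in Theorem 3 be removed?

# Appendices

## A Proof of Exclusivity (Lemma 1) and Auxiliary Lemmas

Let $E$ be a set of lifetimes with $\top\notin E$. Write $[\alpha]=1$ if $\alpha\in E$ and $[\alpha]=0$ otherwise. The *$E$-weight* of a share $\langle\alpha,r\rangle$ is $r[\alpha]$. That of a claim $\langle\alpha,\beta,r\rangle$ is $r([\alpha]-[\beta])$. We regard a claim and the share into which it matures as the same permission.

**Lemma 2 (Conservation).** *For every step and cell, the permissions for that cell that the step consumes have the same total $E$-weight as those it produces. As long as no lifetime in $E$ has ended, each permission keeps its weight, and only permissions of weight zero vanish.*

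*Proof.* Both sides of each exchange have the same weight, and $\langle\top,1\rangle$ has weight zero. Suppose that $\beta\notin E$ ends. A vanishing share $\langle\beta,r\rangle$ has weight zero. A claim $\langle\alpha,\beta,r\rangle$ has weight $r[\alpha]$ both before and after it matures. ∎

*Proof of Lemma 1.* Exchanges preserve the total amount of shares. Suppose that $\beta$ is about to end. By Lemma 2, the permissions for a cell have total $\{\beta\}$-weight zero. No claim $\langle\beta,\gamma,r\rangle$ exists, so the shares that vanish and the claims that mature have equal amounts. The total therefore stays 1. The remaining assertions follow from (O-Write), (O-Transfer) and (O-View). ∎

Both lower bounds use the following description of how a run gains access to a cell.

**Lemma 3 (First access).** *Let $c$ exist at time $t$, and let $\tau$ be the first later step that accesses $c$. Let $F$ be the set of cells that exist at time $t$ and are accessed by steps strictly between $t$ and $\tau$. Then one of the following holds at time $t$.*

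- *(a) A register points to $c$.*
- *(b) A readable field of a cell in $F$ points to $c$.*
- *(c) A field of a cell in $F$ holds a claim $\pi=\langle\alpha,\beta,r\rangle$ for $c$, and $\beta$ ends before step $\tau$. Moreover, let $E$ be the set of lifetimes that end after time $t$ and no later than $\beta$. Then $\pi$ has negative $E$-weight, and no claim for $c$ existing at time $t$ has positive $E$-weight.*

*Proof.* Assume that (a) and (b) fail. Call a slot *reached* if it is a register, a field of a cell in $F$, or a field of a cell allocated after $t$. Every slot that is active in, or loaded by, a step strictly between $t$ and $\tau$ is reached.

At time $t$, no reached slot pointing to $c$ is readable. By (O-Read), one is readable just before step $\tau$. Consider the first moment at which this happens.

Until that moment, no step after $t$ consumes a share for $c$. Such a step cannot apply (Borrow) to $c$ in either direction, and it cannot create a view of $c$. It can only split, merge, move and discard claims for $c$. Hence the moment in question is the end of a lifetime $\beta$, which matures a claim $\langle\alpha,\beta,\cdot\rangle$ in a reached slot. A claim $\pi$ of this form was therefore in a reached slot at time $t$. Since (a) fails, that slot is a field of a cell in $F$.

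For the same reason, if a claim $\langle\alpha',\beta',\cdot\rangle$ for $c$ exists at time $t$, then some claim of this form exists until the first of $\beta'$ and $\beta$ ends. By (O-End), $\alpha'\in E$ is possible only if $\beta'$ ends before $\alpha'$, and then $\beta'\in E\setminus\{\beta\}$. So the claim does not have positive weight. Applied to $\pi$, this argument gives $\alpha\notin E$. Since $\beta\in E$, the weight of $\pi$ is negative. ∎

## B Proof of the Translation Theorem (Theorem 1)

**Tickets.** The queue always consists of returned tickets followed by never-used tickets in breadth-first order. A never-used ticket is therefore taken only when all previously used tickets are held. Hence at most $\Delta+O(1)$ tickets of a cell are ever used, and their depth is $O(\log\Delta)$. Each instruction of $P$ follows, copies and overwrites a constant number of references, so it takes $O(\log\Delta)$ steps.

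Apart from registers, a ticket is pointed to only by its two children, by its holder or its predecessor in the queue, and by the two end pointers of the queue. An original cell is pointed to only by its root ticket. The resulting program thus has constant aliasing degree.

**Generations.** The following invariant holds between visits.

- In the newest generation of a cell, no handle has been used, all mailboxes are empty, and all lifetimes are live.
- Consider a handle $j$ of an older generation that has been neither used nor discarded. Its lifetime $\gamma_j$ is live, and its mailbox contains handle $j$ of the next generation.

Line 1 of Fig. 2 may end $\gamma_i$ because there is no claim $\langle\gamma_i,\cdot,\cdot\rangle$. Doing so gives full ownership of $M_i$. By the invariant, the mailbox is empty exactly when the generation is the newest.

In line 2, there is no claim $\langle\beta_D,\cdot,\cdot\rangle$, so $\beta_D$ may end. For $j<D$, the only claim $\langle\beta_j,\cdot,\cdot\rangle$ matures when $\beta_{j+1}$ ends. All the endings are therefore legal. They give the visitor the share $\langle\beta_{i-1},1\rangle$ for $K$, and $\beta_{i-1}$ never ends.

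In line 3, every $\gamma_j$ with $j\ne i$ is still live. The shares taken from $K$ thus permit the writes to the other mailboxes, and these writes restore the invariant.

Each slot holds at most one permission, and each step discards boundedly many. The annotation is determined by the execution so far.

**Instructions.** A visit can swap a simulated field with a register, copy a reference, or release one. The instructions are simulated as follows.

- A load swaps the field out, copies its value, and swaps it back.
- A store copies its operand, swaps the copy in, and releases the old value.
- A register assignment copies the new value and releases the old one.
- An allocation builds a first generation from copies of its operands.
- An address comparison sets an extra mark field through one reference, reads it through the other, and clears it.

Visits never overlap, so cycles and self-references need no special treatment.

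Each instruction uses a constant number of visits. Each visit creates one generation with $D$ handles, and each execution of line 1 uses up a handle. The second stage therefore multiplies the total time by a constant. ∎

## C Proof of Optimality (Theorem 2)

### C.1 The History Graph

Write $\mathrm{last}_t(c)$ for the last step, at or before $t$, that opens $c$. The directed graph $G_t$ has as vertices the steps $1,\dots,t$ and the atoms read by time $t$. A step $\sigma$ has the following outgoing edges:

- **(G1)** to each atom held in an active slot of $\sigma$ after the step;
- **(G2)** to $\mathrm{last}_\sigma(c)$, for each cell $c$ to which an active slot of $\sigma$ points before or after the step;
- **(G3)** to each step at most $t$ that consumes a permission produced by $\sigma$, or produces a permission consumed by $\sigma$;
- **(G4)** to $\mathrm{last}_{\sigma'}(c)$, for each claim for $c$ that $\sigma$ produces and that matures, still unconsumed, between steps $\sigma'$ and $\sigma'+1\le t$.

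A step produces and consumes boundedly many permissions, so out-degrees are bounded by a constant $\kappa\ge2$. We have $G_t\subseteq G_{t+1}$, and $G_t$ depends only on the input read by time $t$.

An interval $J=(t,t']$ of steps *charges* a step $\sigma\le t$ if $\sigma$ produces or consumes a permission that mentions a lifetime ending between times $t$ and $t'$. Let $W(J)$ consist of

- the step $t$,
- the steps charged by $J$, and
- the steps $\mathrm{last}_t(c)$ for the cells $c$ that exist at time $t$ and are accessed in $J$.

Each lifetime ends at most once, so each step is charged by boundedly many disjoint intervals. For disjoint nonempty intervals in a run of $T$ steps, we therefore have

$$\sum_J|W(J)|=O(T).\tag{1}$$

**Lemma 4 (Reachability).** *Every atom that is printed in $J=(t,t']$, but not read in $J$, is reachable from $t$ in $G_t$ by a path whose steps all belong to $W(J)$.*

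*Proof.* In this proof, "reachable" refers to such paths. At time $t$ the atom is in a register or in a cell that is later accessed in $J$. By (G1), it suffices to show that $\omega=\mathrm{last}_t(c)$ is reachable for each cell $c$ that exists at time $t$ and is accessed in $J$. We use induction on the time of the first access and apply Lemma 3.

In case (a), (G2) gives an edge $t\to\omega$.

In cases (b) and (c), let $p\in F$ be the cell containing the field, and put $\sigma_0=\mathrm{last}_t(p)$. This step is reachable by induction. If $\sigma_0\ge\omega$, then (G2) gives an edge $\sigma_0\to\omega$. So assume $\sigma_0<\omega$.

In case (b), the field has been inactive since $\sigma_0$. By Lemma 1 it was not readable just after step $\omega$. It is readable at time $t$, so one of its claims matured in between. Hence (G4) gives an edge $\sigma_0\to\omega$.

In case (c), take $\pi$ and $E$ from Lemma 3. No lifetime in $E$ has ended by time $t$, so weights are preserved up to that time. The claim $\pi$ was produced by $\sigma_0$.

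Join two steps earlier than $\omega$ if one produces, and the other consumes, a permission for $c$ of nonzero weight. Let $S$ be the connected component of $\sigma_0$. A permission of nonzero weight mentions a lifetime in $E$. Thus every step in $S$ is charged by $J$, and it is reachable by (G3).

Sum the equality of Lemma 2 over $S$. A permission of nonzero weight that is consumed in $S$ was produced in $S$. One that is produced in $S$ and consumed before $\omega$ is consumed in $S$. These terms cancel. So the permissions for $c$ that are produced in $S$ and not consumed before step $\omega$ have total weight zero.

The claim $\pi$ is one of them and has negative weight. Hence another of them, say $\pi'$, has positive weight. Let $\sigma_1\in S$ be its producer. There are two possibilities.

- *Some step $\sigma_2\le t$ consumes $\pi'$.* Then $\sigma_2\ge\omega$, and $J$ charges $\sigma_2$. By (G3) and (G2), we have $\sigma_1\to\sigma_2\to\omega$.
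- *The permission $\pi'$ still exists at time $t$.* By Lemma 3(c), it is then a share. It was not a share when step $\omega$ was executed, since that step consumed all shares for $c$. So it matured after step $\omega$, and (G4) gives an edge $\sigma_1\to\omega$. ∎

### C.2 Main Proof

**Hard inputs.** Let $L=\lfloor\log\Delta\rfloor$ and $q=2^L$. Let $\mathbb F$ be the field with $q$ elements, and fix $X\subseteq\mathbb F$ with $|X|=L$. We use one node, called an *item*, for each point of $X\times\mathbb F$.

Each pair $(a_1,a_0)\in\mathbb F^2$ defines a *line* $\{(x,a_1x+a_0):x\in X\}$. Each item lies on $q$ of the $q^2$ lines. Two distinct items lie on at most one common line.

The input begins by building, for each line, a head node followed by a chain of $L$ nodes joined by link 1. The links 0 of the chain nodes point to the items of the line. Every item is then given an atom. With names of a fixed length $\Theta(L)$, this part has length $O(q^2L^2)$, which is at most $N/2$ for large $\Delta$. The in-degree is $q\le\Delta$.

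The rest of the input consists of $M=\Theta(N/L)$ *requests*, each of length $\Theta(L)$. A request first gives a new atom to the next item in a fixed cyclic order. It then walks along the chain of a uniformly and independently chosen line. All atoms are distinct.

An atom is *current* for a request if it is the payload of an item when the request begins. Each atom is current for at most $qL$ requests.

If $P$ takes more than $ML^2$ steps on one of these inputs, we are done. Assume that it does not.

**Close pairs.** Put $h=\lfloor L/(4\log\kappa)\rfloor-1$. At most $\kappa^{h+1}\le q^{1/4}$ vertices are reachable from a given vertex in at most $h$ edges. Call two atoms *close* in $G_t$ if both are reachable in at most $h$ edges from a common step.

The graph of a whole run has at most $ML^2q^{1/2}$ close pairs. The graphs only grow, and a pair is current for at most $qL$ requests. Averaged over the requests, the number of current pairs that are close when the request begins is therefore at most $L^3q^{3/2}$.

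Choose a request uniformly at random. Let $J=(t,t']$ be its interval of steps, which starts with the step that reads its first symbol. Its line is independent of $G_t$. Consider three events.

| Event | Probability at most |
|---|---|
| Two current atoms on the line are close in $G_t$ | $L^3q^{-1/2}$ |
| A current atom on the line is within $h$ edges of $t$ | $q^{-3/4}$ |
| The line contains the item set by this request | $q^{-1}$ |

For large $q$, with probability at least $1/2$ none of them occurs. In that case the request prints $L$ current atoms. Lemma 4 gives a simple path from $t$ to each of them, and each path has more than $h$ edges.

Take the last $h$ steps on each path. These $L$ sets are pairwise disjoint, since a common step would make two of the atoms close. Hence $|W(J)|\ge Lh$.

The expectation of $\sum_J|W(J)|$ is thus at least $MLh/2$. By (1), some input requires $\Omega(ML^2)=\Omega(N\log\Delta)$ steps. ∎

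## D Proof of the Bound for Stack-Ordered Lifetimes (Theorem 3)

### D.1 Hard Inputs

We use two standard facts about expanders [11, Section 8 and Theorem 3.6].

- There is a constant $g$ such that, for every even $L$, some $g$-regular multigraph on $n=2^L$ vertices has all nontrivial normalized eigenvalues at most $1/4$ in absolute value. A fixed power of the Margulis–Gabber–Galil graph will do.
- In such a graph, a random walk of $k$ edges from a uniform vertex stays inside a set $A$ with probability at most $(|A|/n+1/4)^k$.

We represent the graph by links $1,\dots,g$ and leave link 0 as a self-loop. A *query* is a command `walk(i,w)` with $w\in\{1,\dots,g\}^L$. It prints the payloads of $L$ nodes. By the second fact,

$$|A|\le n/4\ \Longrightarrow\ \text{at most a fraction }2^{1-L}\text{ of the queries print only nodes of }A.\tag{2}$$

A hard input has $n$ rounds of $Q=\sqrt n$ requests each. A request sets a uniformly random node to 1 and then makes a uniformly random query. All these choices are independent. The first request of the first round begins by building the graph. The first request of each later round begins by resetting the previous round's nodes to 0.

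The input length is $\Theta(nQL)$. Take the largest even $L$ for which this length is at most $N$. Then $N=\Theta(nQL)$ and $L=\Theta(\log N)$.

In this appendix, *time* $t$ means the end of request $t$. Let $K_t(\beta)$ be the set of cells for which a claim $\langle\cdot,\beta,\cdot\rangle$ has been produced by time $t$. Let $K(\beta)$ be the corresponding set at the moment $\beta$ ends.

The *cost* of a request is its number of steps plus the sum of $|K(\beta)|$ over the lifetimes it ends. A step produces boundedly many claims, so the total cost is within a constant factor of the running time.

Let $D(s,t]$ consist of the cells opened in requests $s+1,\dots,t$, together with the sets $K(\beta)$ for the lifetimes those requests end. Its size is at most the total cost of those requests.

Let $B$ be the largest total cost of a hard input, divided by $nQ$. We must show that $B=\Omega(L^2/\log^2L)$, so assume $B\le L^2$. If addresses are numbered in order of allocation, every value then has $O(L)$ bits.

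### D.2 Replaying a Query

**Lemma 5 (Replay).** *There is a function $\mathrm{Dec}$ with the following property. Fix a hard input up to, but excluding, the query of request $t+1$, where that request is not the first of its round. Let $s\le t$, let $H_s$ denote the first $s$ requests, and let $Z\subseteq D(s,t]$. Then there is a message $\mu$ of $O((|Z|+L^6)L)$ bits such that, for every query $j$:*

1. *$\mathrm{Dec}(H_s,\mu,j)$ is either the correct answer or $\bot$.*
2. *It is the correct answer if request $t+1$ with query $j$ costs at most $L^3$ and accesses no cell of $D(s,t]\setminus Z$.*

*Proof.* From $H_s$, the decoder knows the run and its annotation up to time $s$. Call a lifetime *old* if it is on the stack at time $s$. Let $d$ bound the indices of the $\mathbf{endlft}$ instructions of $P$.

**The message.** Let $Y$ be the union of the sets $K_t(\beta)$ of size at most $L^3$, where $\beta$ ranges over the top $L^3+d$ stack entries at time $t$. Then $|Y|=O(L^6)$. If request $t+1$ costs at most $L^3$, every lifetime $\beta$ on this stack that it ends satisfies $K_t(\beta)\subseteq Y$.

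The message contains:

- the program counter, allocation counter and registers at time $t$;
- the address and the contents at time $t$ of each cell in $Z\cup Y$;
- for each pointer in these registers and cells, a bit saying whether its target was opened between times $s$ and $t$;
- the node set by request $t+1$;
- which old lifetimes remain at time $t$, and how many entries lie above them.

The last item takes $O(L)$ bits. Indeed, all old entries below the deepest removed one remain, and fewer than $d$ old entries above it remain. The message thus has the stated length.

**The decoder.** The decoder simulates request $t+1$ and maintains a set of *suspect* cells. Initially the suspects are the targets flagged as opened, together with $K_s(\beta)$ for every old $\beta$ that has ended by time $t$. Whenever the simulation ends an old $\beta$, the cells of $K_s(\beta)$ become suspect.

At the first access to a cell $c$ that existed at time $t$, the decoder proceeds as follows.

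- If $c\in Z\cup Y$, it uses the contents given in the message.
- Otherwise, if $c$ is suspect or did not exist at time $s$, it returns $\bot$.
- Otherwise, it uses the contents of $c$ at time $s$.

**Correctness.** We show by induction that, as long as the decoder has not returned $\bot$, the simulation is faithful and every accessed cell that was opened between $s$ and $t$ belongs to $Z\cup Y$. A cell not opened in that period still has its contents from time $s$. So consider the first access to a cell $c\notin Z\cup Y$ that was opened in that period, and apply Lemma 3.

In case (a), $c$ is flagged. In cases (b) and (c), let $p$ be the previously accessed cell containing the field. If $p$ was opened between $s$ and $t$, then $p\in Z\cup Y$ by induction, and again $c$ is flagged.

Otherwise the field was inactive from $s$ to $t$.

- In case (b), the field was unreadable just after $c$ was opened, by Lemma 1. So a claim that it held at time $s$ has matured by time $t$.
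- In case (c), its claim was already present at time $s$, and the awaited lifetime ends before the access.

In both cases $c\in K_s(\beta)$ for an old $\beta$ that has ended. Hence $c$ is always suspect, and the decoder returns $\bot$. This proves assertion 1.

Finally, suppose that the request costs at most $L^3$. Then every suspect lies in $D(s,t]\cup Y$, and so does every cell allocated between $s$ and $t$. The decoder therefore returns $\bot$ only on an access to $D(s,t]\setminus Z$. This proves assertion 2. ∎

### D.3 Main Proof

Choose $t$ uniformly among the requests whose position in their round lies in $[Q/2,Q)$. These are half of all requests. Hence, for each fixed $\delta$ with $-1\le\delta<Q/2$, request $t-\delta$ has expected cost at most $2B$.

Put $\rho=L^4$ and $\theta=\lfloor L/(8\log L)\rfloor$, so that $\rho^{-\theta}\ge2^{-L/2}$. For each $e\ge2$ with $\rho^e\le Q/2$, define

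$$C_e=D(t-\rho^e,t]\setminus D(t-\rho^{e-1},t].$$

There are $\Theta(L/\log L)$ such sets, and they are pairwise disjoint. We show that request $t+1$ accesses at least $\theta/4$ cells of each set in expectation.

Fix $e$, and put $u=\rho^e\ge L^8$ and $s=t-u$. For a message $\mu$, let $A(\mu)$ be the set of nodes printed by those queries $j$ for which $\mathrm{Dec}(H_s,\mu,j)$ consists of zeros only. Consider three events, all determined before the query of request $t+1$ is chosen.

**(i)** We have $|D(s,t]|\le20Bu$ and $|D(t-u/\rho,t]|\le20Bu/\rho$.

By Markov's inequality, this fails with probability at most $1/5$.

**(ii)** For at least $3/4$ of the queries, request $t+1$ costs at most $L^3$ and prints only zeros.

At most $Q$ nodes have payload 1, and each printed node is uniformly distributed. So this fails with probability at most $4(2B/L^3+LQ/n)=o(1)$.

**(iii)** For every message $\mu$ of at most $u/4$ bits with $|A(\mu)|>n/4$, some node of $A(\mu)$ is set to 1 in requests $s+1,\dots,t$.

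Given $t$ and $H_s$, the sets $A(\mu)$ are fixed, while the $u$ chosen nodes are uniform and independent. So this fails with probability at most $2^{u/4+1}(3/4)^u=o(1)$.

For large $L$, all three events hold with probability at least $1/2$. We claim that, when they hold, request $t+1$ accesses more than $\theta$ cells of $C_e$ for at least half of the queries.

Suppose otherwise. By (ii), for at least a quarter of the queries the request costs at most $L^3$, prints only zeros, and accesses at most $\theta$ cells of $C_e$. Call these queries *light*.

Choose a uniformly random subset $Z_0\subseteq C_e$ of size $\min(|C_e|,\lceil|C_e|/\rho\rceil+\theta)$. It contains any given set of at most $\theta$ cells of $C_e$ with probability at least $\rho^{-\theta}$. So there is a choice of $Z_0$ for which a fraction at least $2^{-L/2}/4$ of all queries are light and access $C_e$ only within $Z_0$.

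Apply Lemma 5 with $Z=Z_0\cup D(t-u/\rho,t]$. By (i) and $B\le L^2$, we have $|Z|=O(u/L^2)$. The resulting message $\mu$ has $O(u/L+L^7)$ bits, which is at most $u/4$ for large $L$.

By assertion 2 of Lemma 5, the decoder returns only zeros for a fraction at least $2^{-L/2}/4>2^{1-L}$ of the queries. By (2), $|A(\mu)|>n/4$. By assertion 1, every node of $A(\mu)$ has payload 0. But the nodes set to 1 in requests $s+1,\dots,t$ still have payload 1, because those requests belong to the present round. This contradicts (iii) and proves the claim.

Request $t+1$ therefore accesses at least $\theta/4$ cells of $C_e$ in expectation. Summing over $e$ gives

$$2B\ \ge\ \frac{\theta}{4}\cdot\Theta\!\left(\frac{L}{\log L}\right)=\Omega\!\left(\frac{L^2}{\log^2L}\right).$$

The worst-case running time is thus $\Omega(nQB)=\Omega(N\log N/(\log\log N)^2)$. ∎
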